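# SWEEP: Tracking a drifting mean at the optimal price per outlier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monitoring systems score each new measurement against an estimate of normal behaviour, and this estimate has to follow drift while ignoring outliers. We ask, *'How much regret must one outlier cost an algorithm that adapts to unknown drift?'* We answer this, up to logarithmic factors, in the $d$-dimensional Gaussian model of Sankararaman et al. (2022). If the noise variance is known to relative accuracy $\eta$, the price is $\max\{d^{1/4},\sqrt{\eta d}\}$. Our polynomial-time algorithm SWEEP matches an oracle that sees the uncorrupted stream and picks a good window in every round, and it pays this price once per outlier. We prove that no adaptive algorithm pays less. In particular, the dimension-free cost of outliers in batch robust estimation is unattainable on drifting streams.

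## 1. Introduction

An online anomaly detector must decide, as data arrive, whether a run of unusual points is a new normal or a burst of outliers. Sankararaman et al. (2022), henceforth SNSS, formalized this as sequential mean estimation with loss counted on the uncorrupted rounds. Their main result, Theorem 6.2, bounds the regret of their algorithm FITNESS by a sum of terms $\widetilde O(\sqrt{d/J^*(t)})$, where $J^*(t)$ is the length of the usable history at time $t$.

One large outlier ends that history. Consequently $\Upsilon$ outliers in $T$ rounds cost $\widetilde O(\sqrt{dT\Upsilon})$, even without drift. We replace this by an additive term linear in $\Upsilon$, and we determine its optimal coefficient.

### 1.1. Desiderata

1. **Adaptive:** On each stream, compete with windows fitted to the local drift.
2. **Robust:** Pay a fixed price per outlier, whatever its size and position.
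3. **Agnostic:** Use no bound on the drift, the number of outliers or the means.
4. **Efficient:** Run in polynomial time.

### 1.2. Main Contributions

- SWEEP meets all four desiderata (Theorem 6.1). At a known noise level its price per outlier is $\widetilde O(d^{1/4})$.
- We prove a matching lower bound (Theorem 4.1). It also shows that the price rises to $\sqrt d$ when the variance is known only within a factor of two.
- We show that Theorem 6.2 of SNSS does not hold for FITNESS as stated, and that no algorithm satisfying its bound can pay a fixed price per outlier (Section 5). SWEEP recovers or improves each rate that SNSS derive from that theorem, up to logarithmic factors.

## 2. Related Work

**Learning under drift.** Choosing a window by comparing estimates across scales goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997). Our downward sweep is a form of this idea. Mazzetto and Upfal (2023) and Baby et al. (2025) give window-oracle bounds under unknown drift. These works have no corruptions, and we claim no new rate for $\Upsilon=0$.

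**Robust streams.** The closest follow-up to SNSS is Sankararaman and Narayanaswamy (2023), who analyze clipped SGD under drift and corruption. They allow heavy tails and general strongly convex losses, which we do not. Their step size is fixed in advance, so it does not follow the local drift. Li and Yu (2021) and Tang et al. (2026) study change point detection under Huber contamination.

**Robust learning.** In the batch setting, the error due to outliers is dimension-free (Diakonikolas et al., 2016). List decoding (Charikar et al., 2017) handles a majority of outliers. Step 1 of our Algorithm 3 and its analysis are adapted from the SIFT filter of Diakonikolas et al. (2020). The scale $d^{1/4}$ is familiar from distance-based clustering (Dasgupta and Schulman, 2000) and from confidence balls built on residual norms (Li, 1989; Baraud, 2004). We use both ideas. Baraud also treats an imprecisely known variance.

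**Costs of adaptation.** Contamination obstructs adaptation in density estimation (Liu and Gao, 2017) and for confidence sets (Diakonikolas et al., 2026). Canonne et al. (2023) show that an adversary who sees the clean sample makes mean testing harder. Our lower bound uses such an adversary together with the online order of the data.

## 3. Problem Setting

### 3.1. Notations and Definitions

The benign stream is $\widetilde X_t=\mu_t+Z_t\in\mathbb R^d$ for $t\in[T]$. The means are deterministic and the $Z_t$ are i.i.d. $\mathcal N(0,\Sigma)$. The algorithm observes $X_t=\widetilde X_t+c_t$ and then outputs $\widehat\mu_t$. Round $t$ is *clean* if $c_t=0$. The total drift is $\Phi=\sum_{t\ge2}\|\mu_t-\mu_{t-1}\|$.

We write $\mathbb B(z,r)$ for a closed Euclidean ball, and $c,C$ for positive absolute constants that may change between lines. The notation $\widetilde O$ hides powers of $\log(2T/\delta)$.

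### 3.2. Performance Measure

As in SNSS, the regret with budget $\Upsilon\le T$ is
$$R_T=\sup_{\|\mathbf c\|_0\le\Upsilon}\ \sum_{t\text{ clean}}\|\widehat\mu_t-\mu_t\|.$$
The supremum is taken after the benign stream is drawn, so the corruptions may depend on all of it.

### 3.3. Formalizing the desiderata

For $\|\Sigma\|\le\sigma$ and a fixed constant $C_0$, SNSS let $J^*(t)$ be the first $j\le t$ with
$$\Big\|\mu_t-\frac1j\sum_{s=0}^{j-1}(\mu_{t-s}+c_{t-s})\Big\|>C_0\sqrt{\frac{d\sigma}j}\log\frac{T^2}\delta,$$
or $t+1$ if there is none. Their Theorem 6.2 asserts that, with probability at least $1-\delta$, every choice of corruptions satisfies
$$\sum_{t\text{ clean}}\|\widehat\mu_t-\mu_t\|\le\sum_{t\text{ clean}}2C_0\sqrt{\frac{d\sigma}{J^*(t)-1}}\log\frac{T^2}\delta.\tag{1}$$

**Definition 3.1** (Window oracle). For $v>0$, let $J_v(t)$ be the largest $J\le t$ such that
$$\frac1j\sum_{s=0}^{j-1}\|\mu_t-\mu_{t-s}\|\le\sqrt{v/j}\qquad\text{for all }j\le J.$$
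Put $B_T(v)=\sum_{t=1}^T\sqrt{v/J_v(t)}$.

Besides naming the threshold, this changes $J^*-1$ in two ways. First, corruptions no longer shorten the window. Second, the norm moves inside the sum, so deviations that cancel earn no credit. SNSS take the second step themselves when deriving their drift rate.

Directly from the definition, $B_T(v)\ge\sqrt{vT}$, and $B_T(v')\le\sqrt{v'/v}\,B_T(v)$ for $v'\ge v$. An interval of $n$ rounds with constant mean contributes at most $2\sqrt{vn}$ to $B_T(v)$.

## 4. Lower Bounds

For $\eta\in[0,1]$, let $\mathcal F_\eta$ consist of the streams with arbitrary means and $\Sigma=\sigma_0I$, where $\sigma_0\in[1,1+\eta]$. Put
$$\psi=\max\{d^{1/4},\sqrt{\eta d}\}.$$

**Theorem 4.1.** *Let $K\ge1$ and $CK^6\sqrt{dT}/\psi\le\Upsilon\le T$. For every online algorithm, even a randomized one that knows $T,\Upsilon$ and $\eta$, some stream in $\mathcal F_\eta$ has*
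$$\mathbb E[R_T]\ge K\,B_T(d)+cK^{-5}\psi\,\Upsilon.$$

In words, an algorithm that stays within a polylogarithmic factor $K$ of the oracle must pay $\psi$ per outlier, up to polylogarithmic factors. The condition on $\Upsilon$ excludes only the range where $\psi\Upsilon\le CK^6B_T(d)$ on every stream. The proof is in Section 8.

## 5. Natural Approaches That Fail

Both results below take $d=\sigma=1$ and are proved in Section 11.

### 5.1. Testing the window against the newest sample

FITNESS grows its window $j\le t$ while the window average is within $C_0(1+2/\sqrt j)\log(T^2/\delta)$ of $X_t$. It then outputs that average.

**Proposition 5.1.** *Fix $\delta$. Let $T$ be even, $\Upsilon=0$ and $\mu_t=\mathbf 1(t>T/2)$. The right side of (1) is $O(\sqrt T\log T)$, but FITNESS has $R_T\ge T/5$ with probability tending to one.*

The threshold does not tend to zero as $j$ grows, so passing the test does not imply a small bias. Corollary 14.6 of SNSS uses that implication.

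### 5.2. Repairing the test and keeping the bound

**Proposition 5.2.** *Fix $\alpha\in(0,1)$ and let $\Upsilon=\lceil T^\alpha\rceil$. Suppose an algorithm has guarantee (1) with $\delta=1/4$, for any number of corruptions. For large $T$, there is a stream with $\Phi=0$ on which $R_T\ge\sqrt{T\Upsilon}/4$ with probability at least $2/3$.*

A price linear in $\Upsilon$ therefore requires giving up (1) in its literal form.

## 6. The SWEEP Algorithm

SWEEP takes the horizon $T$, a guess $D\ge0$ of $\operatorname{tr}\Sigma$, and a tolerance $P>0$. Put $V=D+P^2$, and let $N$ be the largest power of two not exceeding $\min\{T,V/P^2\}$. Define
$$r_n=\sqrt{V/n},\qquad \lambda_n=P+12r_n,\qquad \rho=r_N\ge P,\qquad \ell=1+\log_2N.$$

A *block* is a set $\{(i-1)n+1,\dots,in\}$ that meets $[T]$, where $n\le T$ is a power of two. For $n\le t$, let $I_n(t)$ be the last block of length $n$ that ends at or before $t$. We estimate the distance $e_t(z)=\|\mu_t-z\|$ by
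$$\widehat e_t(z)=\sqrt{(\|X_t-z\|^2-D)_+}.$$

**Algorithm 1** SWEEP. At time $t$, update Algorithms 2 and 3 with $X_t$, and then do the following.

1. *Downward sweep.* Start at $X_t$. For the powers of two $n\le t$, in decreasing order, project onto $\mathbb B(y_{I_n(t)},56r_n)$. Call the result $b_t$.
2. *Upward sweep.* Start at $X_t$. For $n=2,4,\dots,N$, project in turn onto the balls of all open centers of the length-$n$ block containing $t$. If $t>N$, finish by projecting onto the *anchor ball* $\mathbb B(y,\widehat e_t(y)+\rho)$. Here $y=y_{I^-}$, and $I^-$ is the length-$N$ block preceding the one containing $t$. Call the result $a_t$.
3. Project $b_t$ onto $\mathbb B(a_t,143\rho)$ and then onto $\mathbb B(X_t,\sqrt V)$. Output the result as $\widehat\mu_t$.

**Algorithm 2** PRUNE, run when a block $I$ of length $n$ ends.

1. While two remaining rounds $s\ne u$ of $I$ have $\big|\|X_s-X_u\|^2-2D\big|>16\lambda_n^2$, delete both.
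2. Let $y_I$ be the average of the surviving samples, or $0$ if none survive.

**Algorithm 3** CENTERS, run for each block $I$ of length $n\le N$ and each *level* $m\in\{2,4,\dots,n\}$.

Put $r=\sqrt{Vn}/m$, $q=4n/m$ and $\Lambda=25mr^2$. Keep a pool of rounds, initially empty. At time $t\in I$, add $t$ to the pool and repeat these steps until Step 3 fails.

1. Set $w_s=1$ on the pool, and maintain $M=\sum_s w_sX_sX_s^\top$. While $M$ has at least $q$ eigenvalues above $\Lambda$, take its top $q$ eigenpairs $(\omega_j,f_j)$ and update
$$\zeta_s=\sum_{j\le q}\frac{\langle f_j,X_s\rangle^2}{\omega_j},\qquad w_s\leftarrow w_s\Big(1-\frac{\zeta_s}{\max_{u:w_u>0}\zeta_u}\Big).$$
2. Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalues above $\Lambda$.
3. Look for $u$ in the pool such that $z=\Pi X_u$ has $\widehat e_s(z)\le29r$ for at least $m/2$ pool members $s$. If there is one, *open* the center $z$ and remove exactly $m/2$ such members. They form the *group* of $z$.

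The *ball* of an open center $z$ at time $t\in I$ is $\mathbb B(z,\widehat e_t(z)+r)$.

Each update in Step 1 zeroes a weight, and each opening shrinks the pool. So SWEEP uses polynomially many arithmetic operations and eigendecompositions.

### 6.1. Regret Guarantee for SWEEP

**Theorem 6.1.** *Let $\delta\in(0,1)$ and $L=\log(6T^2/\delta)$. Suppose*
$$P^2\ge|D-\operatorname{tr}\Sigma|+2\|\Sigma\|_F\sqrt L+2\|\Sigma\|L.\tag{2}$$
*For every sequence of means, with probability at least $1-\delta$, simultaneously for all $\Upsilon\le T$,*
$$R_T\le C\big(\ell\,B_T(V)+P\,\Upsilon\log(2T)\big).$$

The proof is in Section 9. The two corollaries below are proved in Section 10.

### 6.2. SWEEP is Adaptive and Robust

**Corollary 6.2.** *Suppose $\|\Sigma\|\le\sigma$ and $|D-\operatorname{tr}\Sigma|\le\eta\sigma d$, with $\eta\le1$. Take $P^2=\sigma(\eta d+2\sqrt{dL}+2L)$. With probability at least $1-\delta$,*
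$$R_T=\widetilde O\Big(\sqrt{d\sigma T}+(d\sigma T^2\Phi)^{1/3}+\sqrt\sigma\,\psi\,\Upsilon\Big).$$

The choice $D=0$, $\eta=1$ needs only the inputs of FITNESS. SNSS treat steady drift without outliers (their Corollary 6.4) and large outliers without drift (their Corollary 6.5). Here both may be arbitrary and may occur together, and $\sqrt{dT\Upsilon}$ is replaced by $\sqrt{dT}+\psi\Upsilon$.

### 6.3. SWEEP pays the optimal price

**Corollary 6.3.** *With inputs depending only on $d,T$ and $\eta$, SWEEP satisfies, on every stream in $\mathcal F_\eta$,*
$$\mathbb E[R_T]\le C\log^{3/2}(2T)\,\big(B_T(d)+\psi\Upsilon\big).$$

This matches Theorem 4.1 up to powers of $\log T$.

### 6.4. The key idea in SWEEP

The downward sweep works unless some recent block is heavily corrupted. In the remaining rounds, falling back on $X_t$ would cost $\sqrt d$, and the upward sweep reduces this cost.

An adversary can build a center $z$ that makes $\widehat e_t(z)$ very inaccurate in one round. However, no single $z$ can do this in many rounds (Lemma 9.3). Algorithm 3 opens few centers and never moves them, so their total damage is small. Projecting onto long blocks last erases the errors made by short blocks.

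### 6.5. Knowledge of the noise level

SNSS ask what is possible when the noise level is unknown. By Theorem 4.1, uncertainty by a factor of two already forces the price $\sqrt d$.

Very little side information restores $d^{1/4}$. Suppose $\|\Sigma\|\le\sigma$, and let $Y,Y'$ be two trusted i.i.d. Gaussian samples with covariance $\Sigma$, independent of the stream. By (5) below, $D=\|Y-Y'\|^2/2$ and $P^2=4\sigma(\sqrt{dL}+L)$ satisfy (2) with probability at least $1-\delta$.

## 7. Conclusions and Future Work

We determined the price of an outlier for drift-adaptive Gaussian mean estimation, up to logarithmic factors. The lower bound uses corruptions that depend on future samples, as the regret of SNSS permits. It does not cover adversaries who see only the past. We also leave open the exact logarithmic factors and constant time per round.

# APPENDIX

## 8. Lower Bound Proof from Section 4

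We build one observed stream with two explanations. Each sample is consistent with both, and a coin that the algorithm cannot yet infer decides in which explanation it is clean. Notation in this section is local.

**Parameters.** Put $\bar\eta=\psi^2/d\le1$ and
$$M=\lceil(64K)^2\rceil,\quad m=\lceil1/\bar\eta\rceil,\quad k=2M^2m,\quad \tau^2=\frac1{2Mm},\quad p=\frac1{4M^2}.$$
Then $\bar\eta/(4M)\le\tau^2\le\bar\eta/(2M)$. Squaring the hypothesis and using $T\ge\Upsilon$ gives $\Upsilon\ge C^2K^{12}/\bar\eta\ge k$. Hence $n_0=k\lfloor\Upsilon/k\rfloor\ge\Upsilon/2$. Split the first $n_0$ rounds into independent segments of length $k$. Only these rounds will be corrupted.

**One segment.** Index its rounds by $1,\dots,k$. Draw coins $\xi_t\in\{0,1\}$ in order, with conditional success probability $p\chi_t$, where $\chi_t=\mathbf 1(\sum_{s<t}\xi_s<m)$. At most $m$ coins succeed. Since $pk=m/2$, Markov's inequality gives $\mathbb P[\chi_t=1]\ge1/2$.

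Let $G$ be the symmetric matrix with $G_{tt}=1$ and $G_{st}=-\tau^2\xi_s$ for $s<t$. It is positive semidefinite, because $\|G-I\|_F\le\tau^2\sqrt{2mk}=1$. Given the coins, draw $W_1,\dots,W_k\in\mathbb R^d$ whose $d$ coordinate sequences are independent $\mathcal N(0,G)$. Independently draw $\nu\sim\mathcal N(0,\tau^2I)$, and present $X_t=\nu+W_t$.

The covariances give three properties.

- (a) Given $\nu$ and the coins, the $X_t$ with $\xi_t=0$ are i.i.d. $\mathcal N(\nu,I)$.
- (b) Given the coins, the $X_t$ with $\xi_t=1$ are i.i.d. $\mathcal N(0,(1+\tau^2)I)$. Indeed, their cross-covariances are $\tau^2I-\tau^2I=0$.
- (c) Given all the coins, the law of $(\nu,X_1,\dots,X_t)$ depends only on $\xi_1,\dots,\xi_{t-1}$. Hence $\mathbb P[\xi_t=1\mid\nu,X_{\le t},\xi_{<t}]=p\chi_t$. Also, the pair $(\nu,X_t)$ is independent of the coins.

**The drifting explanation.** Take $\Sigma=I$, mean $\nu$ on each segment, and mean $0$ after round $n_0$. Set $\widetilde X_t=X_t$ when $\xi_t=0$, and draw all other benign samples afresh. By (a), this is a benign stream given the $\nu$'s. Let $E_1$ be its expected regret, averaged over the $\nu$'s. By (c),
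$$E_1\ge\frac12\sum_{t\le n_0}\mathbb E\|\widehat\mu_t-\nu\|,\tag{3}$$
where $\nu$ belongs to the segment of $t$.

**The stationary explanation.** Take mean $0$ throughout. Set $\sigma_0=1+\tau^2$ if $\eta\ge d^{-1/2}$, and $\sigma_0=1$ otherwise. In both cases $\sigma_0\le1+\eta$.

Let $f$ and $f'$ be the densities of $\mathcal N(0,\sigma_0I)$ and $\mathcal N(0,(1+\tau^2)I)$, and put $g=\min\{1,f/f'\}$. When $\xi_t=1$, set $\widetilde X_t=X_t$ with probability $g(X_t)$, and otherwise draw it from the normalized density $(f-f')_+$. Draw all other benign samples afresh from $f$. By (b), the benign samples are i.i.d. with density $f$. By (c), the expected regret $E_0$ satisfies
$$E_0\ge p\sum_{t\le n_0}\mathbb E\big[\chi_t\,g(X_t)\|\widehat\mu_t\|\big].\tag{4}$$

**Combining them.** The quantity $\mathbb E[1-g(X_t)]$ is the total variation distance between $f$ and $f'$. It is zero if $\eta\ge d^{-1/2}$. Otherwise $\mathrm{KL}(f'\|f)\le d\tau^4/4$, and Pinsker's inequality bounds the distance by $\tau^2\sqrt{d/8}\le1/16$.

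We have $\mathbb E\|\nu\|\ge\mathbb E\|\nu\|_1/\sqrt d=\tau\sqrt{2d/\pi}$. By Cauchy–Schwarz,
$$\mathbb E[g(X_t)\|\nu\|]\ge\tau\sqrt d\,\big(\sqrt{2/\pi}-1/4\big)\ge\tau\sqrt d/2.$$
Put $H=n_0\tau\sqrt d$. Inequalities (3) and (4), the triangle inequality and (c) give
$$E_0/p+2E_1\ge\sum_{t\le n_0}\mathbb E[\chi_t\,g(X_t)\|\nu\|]\ge H/4.$$
So either $E_0\ge pH/8$ or $E_1\ge H/16$.

The stationary stream has $B_T(d)\le2\sqrt{dT}$. Since $k\tau^2=M$, every drifting stream has
$$B_T(d)\le2n_0\sqrt{d/k}+2\sqrt{dT}\le\frac H{32K}+2\sqrt{dT}.$$
In either case, some stream in $\mathcal F_\eta$ satisfies
$$\mathbb E[R_T]-KB_T(d)\ge\frac{pH}8-2K\sqrt{dT}\ge\frac{\psi\Upsilon}{128M^{5/2}}-2K\sqrt{dT}.$$
For large enough $C$, the hypothesis makes the second term at most half the first. ∎

## 9. Proof of Theorem 6.1

### 9.1. Notations and Definitions

Write $J=J_V$ and $B=B_T(V)$. The *good event* $\mathcal E$ is that, for all $s,t\in[T]$ and all intervals $I\subseteq[T]$,

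- (E1) $|\langle Z_s,Z_t\rangle-D\,\mathbf 1(s=t)|\le P^2$;
- (E2) $|\langle Z_t,\mu_t-\mu_s\rangle|\le P\|\mu_t-\mu_s\|$;
- (E3) $\|\sum_{u\in I}Z_u\|^2\le V|I|$.

A block $I$ is *calm* if $I\subseteq[T]$ and some $\theta_I$ has $\sum_{s\in I}\|\mu_s-\theta_I\|\le2\sqrt{V|I|}$. The maximal calm blocks are called *leaves*. They partition $[T]$, since singletons are calm.

At time $t$, the *miss* of a ball is its distance from $\mu_t$. Its *reach* is the distance from $\mu_t$ to its farthest point. Projections are nonexpansive, so projecting onto a ball increases the distance to $\mu_t$ by at most the miss. This gives the following rule.

**Projection rule.** After successive projections, the error is at most the reach of any one ball in the sequence plus the misses of all later balls.

### 9.2. Supporting Lemmas

**Lemma 9.1.** $\mathbb P[\mathcal E]\ge1-\delta$.

*Proof.* For $U\sim\mathcal N(0,\Sigma)$, Lemma 1 of Laurent and Massart (2000) gives
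$$\mathbb P\Big[\big|\|U\|^2-\operatorname{tr}\Sigma\big|>2\|\Sigma\|_F\sqrt L+2\|\Sigma\|L\Big]\le2e^{-L}.\tag{5}$$
Apply this to each $Z_t$, and to $U_\pm=(Z_s\pm Z_t)/\sqrt2$ for $s<t$. Since $\langle Z_s,Z_t\rangle=(\|U_+\|^2-\|U_-\|^2)/2$, condition (2) yields (E1). Applying (5) to normalized interval sums yields (E3). The Gaussian tail bound and $P^2\ge2\|\Sigma\|L$ yield (E2). We used at most $3T^2$ events, each failing with probability at most $2e^{-L}$. ∎

From now on we assume $\mathcal E$ and fix arbitrary corruptions. The rest of the proof is deterministic.

**Lemma 9.2.** *Every $S\subseteq[T]$ has $\|\sum_SZ_s\|\le\sqrt{V|S|}+P|S|$. If $|S|\le N$, then $\|\sum_SZ_sZ_s^\top\|\le2V$.*

*Proof.* By (E1), the Gram matrix of $(Z_s)_{s\in S}$ has norm at most $D+|S|P^2$. Both claims follow, using $NP^2\le V$ for the second. ∎

**Lemma 9.3** (Distance estimates). *For every set $S$ of at most $N$ clean rounds and every $z\in\mathbb R^d$,*
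$$\sum_{t\in S}\big(\widehat e_t(z)-e_t(z)\big)^2\le64V.$$
*Hence, for $r>0$, the misses of the balls $\mathbb B(z,\widehat e_t(z)+r)$ sum over $t\in S$ to at most $16V/r$.*

*Proof.* Drop the argument $z$. Let $u\in S$ minimize $e_u$, and write $\mu_u-z=e_uv$ with $\|v\|=1$. For $t\in S$ we have $e_u\le e_t$ and $\|\mu_t-\mu_u\|\le2e_t$. By (E2),
$$|\langle Z_t,\mu_t-z\rangle|\le e_t\big(2P+|\langle Z_t,v\rangle|\big).$$
Now $\|X_t-z\|^2-D=e_t^2+x+x'$, where $x=2\langle Z_t,\mu_t-z\rangle$ and $|x'|\le P^2$. The elementary inequality
$$\Big|\sqrt{(e^2+x+x')_+}-e\Big|\le|x|/e+\sqrt{|x'|},$$
read with $0/0=0$, gives $|\widehat e_t-e_t|\le5P+2|\langle Z_t,v\rangle|$. By Lemma 9.2, this sequence has Euclidean norm at most $5\sqrt V+2\sqrt{2V}\le8\sqrt V$.

Finally, the miss at time $t$ is $(e_t-\widehat e_t-r)_+\le(e_t-\widehat e_t)^2/(4r)$. ∎

**Lemma 9.4** (Charging to the oracle). *The sum of $\sqrt{V|I|}$ over all non-calm blocks is at most $CB$. So is the sum over all leaves.*

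*Proof.* Let $I$ be non-calm of length $n$, and suppose the next block $I^+$ of that length lies in $[T]$. Every $t\in I^+$ has $J(t)<2n$, since otherwise $\theta_I=\mu_t$ would make $I$ calm. Charge $\sqrt{Vn}=nr_n$ equally to the rounds of $I^+$. In total, round $t$ receives at most the sum of $r_n$ over powers of two $n>J(t)/2$, which is at most $5\sqrt{V/J(t)}$.

At most two blocks of each length remain, and they contribute at most $C\sqrt{VT}\le CB$. Each leaf is either a half of a non-calm block or one of at most two longest blocks. This gives the second claim. ∎

**Lemma 9.5** (Pruning). *Let $I\subseteq[T]$ be a block of length $n$, and let $\theta\in\mathbb R^d$. Call $s\in I$ good if it is clean and $\|\mu_s-\theta\|\le\lambda_n$. Suppose the number $k$ of other rounds in $I$ is at most $n/4$. Let $S$ be the good survivors of PRUNE, with sample average $\bar X_S$. Then $|S|\ge n/2$, and*
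$$\|y_I-\bar X_S\|^2\le\frac{4Vk+128\lambda_n^2k^2}{n^2},\tag{6}$$
$$\|y_I-\theta\|\le5r_n+\frac{16\lambda_nk}n+\frac1{|S|}\sum_{s\in S}\|\mu_s-\theta\|.\tag{7}$$

*Proof.* For distinct good $s,u$, (E1) and (E2) give
$$\big|\|X_s-X_u\|^2-2D\big|\le4P^2+8P\lambda_n+4\lambda_n^2\le16\lambda_n^2.$$
So each deleted pair contains a round that is not good, and $|I\setminus S|\le2k\le n/2$.

Let $Q$ be the set of all survivors, and put $\alpha_s=1/|Q|-\mathbf 1(s\in S)/|S|$ for $s\in Q$. These numbers sum to zero, with $\|\alpha\|_2^2\le4k/n^2$ and $\|\alpha\|_1\le4k/n$. Every pair in $Q$ passes the test, so
$$\|y_I-\bar X_S\|^2=-\frac12\sum_{s\ne u}\alpha_s\alpha_u\|X_s-X_u\|^2\le D\|\alpha\|_2^2+8\lambda_n^2\|\alpha\|_1^2.$$
This proves (6), and hence $\|y_I-\bar X_S\|\le r_n+12\lambda_nk/n$.

Apply (E3) to $I$ and Lemma 9.2 to $I\setminus S$. They show that the average noise over $S$ has norm at most $4r_n+4Pk/n$. The triangle inequality gives (7). ∎

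**Lemma 9.6** (Downward sweep).
$$\sum_t\min\{\|b_t-\mu_t\|,286\rho\}\le C\big(B+\rho\Upsilon\log(2T)\big).$$

*Proof.* Let $\varepsilon_n(t)$ be the corrupted fraction of $I_n(t)$. A block of length $n$ serves as $I_n(t)$ at most $n$ times. So $\sum_t\varepsilon_n(t)\le\Upsilon$ for each $n$.

Fix $t$, and let $n^*$ be the largest power of two with $2n^*-1\le J(t)$. Then $n^*>J(t)/4$. For $n\le n^*$, the block $I_n(t)$ lies in the last $2n-1$ rounds. Therefore $\sum_{s\in I_n(t)}\|\mu_s-\mu_t\|\le\sqrt2\,nr_n$.

Suppose $\varepsilon_n(t)\le1/8$ for all $n\le n^*$. In Lemma 9.5 with $\theta=\mu_t$, Markov's inequality gives
$$k/n\le\varepsilon_n(t)+\sqrt2\,r_n/\lambda_n\le1/4,\qquad \lambda_nk/n\le P\varepsilon_n(t)+3r_n.$$
By (7), $\|y_{I_n(t)}-\mu_t\|\le56r_n+16P\varepsilon_n(t)$. The projection rule, started at $n^*$, gives
$$\|b_t-\mu_t\|\le224\sqrt{V/J(t)}+16P\sum_n\varepsilon_n(t).$$
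If instead some $\varepsilon_n(t)>1/8$, then $286\rho\le C\rho\sum_n\varepsilon_n(t)$. Now sum over $t$. ∎

**Lemma 9.7** (The pool stays small). *Fix a block of length $n\le N$, a level $m$ and a point $\theta$. Call a round $s$ near if it is clean and $\|\mu_s-\theta\|\le2r$. If the pool contains $m$ near rounds, then Step 3 of CENTERS succeeds.*

*Proof.* Let $S$ be $m$ near rounds in the pool, and note that $qV=4mr^2$. By Lemma 9.2, every orthogonal projector $\Pi'$ of rank at most $q$ satisfies
$$\sum_{s\in S}\|\Pi'(X_s-\theta)\|^2\le\big(\sqrt{2qV}+2r\sqrt m\big)^2\le\Lambda.\tag{8}$$

Consider one update in Step 1, and put $A=\sum_{j\le q}\omega_j^{-1/2}f_jf_j^\top$. Then $\zeta_s=\|AX_s\|^2$, and $AMA$ is a projector of rank $q$. Hence $\sum_sw_s\zeta_s=q$.

Choose a unit vector $v$ whose span contains $A\theta$. Along $v$,
$$\sum_{s\in S}w_s\langle AX_s,v\rangle^2\le v^\top AMAv\le1.$$
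Orthogonally to $v$, the vectors $AX_s$ and $A(X_s-\theta)$ agree. By (8) and $\omega_j>\Lambda$, the squared norms of these components sum over $S$ to at most $1$.

Thus $\sum_Sw_s\zeta_s\le2$, so $S$ bears at most a fraction $2/q$ of each removal of weight. The total weight removed is at most $n$. Therefore $S$ ends with weight at least $m-2n/q=m/2$.

In Step 2, $\Pi$ has rank below $q$. Put $\theta'=\theta-\Pi\theta$. If $\theta'\ne0$, its unit direction $v'$ has $v'^\top Mv'\le\Lambda$ and $\langle\theta,v'\rangle=\|\theta'\|$. The triangle inequality in the weighted norm on $S$, together with (8), gives $\sqrt{m/2}\,\|\theta'\|\le2\sqrt\Lambda$.

By (8) again, some $u\in S$ has $\|\Pi(X_u-\theta)\|^2\le\Lambda/m$. For $z=\Pi X_u$ we get $\|z-\theta\|^2\le9\Lambda/m=(15r)^2$, so $e_s(z)\le17r$ on $S$. By Lemma 9.3, the number of $s\in S$ with $\widehat e_s(z)>29r$ is at most $64V/(12r)^2\le m/2$. ∎

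**Lemma 9.8** (Centers). *Let $I$ be a block of length $n\le N$.*

*(a) The misses of all balls of its centers, summed over its clean rounds, total at most $32\ell\sqrt{Vn}$.*

*(b) Let $h_I(t)$ be the smallest reach among these balls at time $t$, or $\infty$ if there are none. If $I$ is calm, then*
$$\sum_{t\in I\text{ clean}}\min\{2\sqrt V,h_I(t)\}\le C\ell\sqrt{Vn}.$$

*Proof.* Groups are disjoint, so level $m$ opens at most $2n/m$ centers. By Lemma 9.3, their misses total at most $(2n/m)(16V/r)=32\sqrt{Vn}$. Summing over levels proves (a).

For (b), fix a level $m$ and take $\theta=\theta_I$. Since $\sum_I\|\mu_s-\theta\|\le2mr$, at most $m$ clean rounds are not near. Suppose the $3m$-th clean round of $I$ has just been processed. At least $2m$ near rounds have arrived, and by Lemma 9.7 fewer than $m$ are still in the pool. So the group of some center $z$ contains at least $m^2/(2n)$ near rounds.

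By Lemma 9.3, one of these rounds $s$ has $|\widehat e_s(z)-e_s(z)|\le8\sqrt2\,r\le12r$. It follows that $\|z-\theta\|\le29r+12r+2r=43r$. From this time on,
$$h_I(t)\le e_t(z)+\widehat e_t(z)+r\le87r+2\|\mu_t-\theta\|+|\widehat e_t(z)-e_t(z)|.$$
Sum this over the clean rounds of $I$ numbered $3m,\dots,6m-1$. By calmness, Lemma 9.3 and Cauchy–Schwarz, the sum is at most $(261+4+8)\sqrt{Vn}$.

As $m$ varies, these ranges cover all but the first five clean rounds. Those five contribute at most $10\sqrt V$. ∎

**Lemma 9.9** (Upward sweep). *Put $x_t=(\|a_t-\mu_t\|-143\rho)_+$. Then*
$$\sum_{t\text{ clean}}\min\{2\sqrt V,x_t\}\le C\ell\,(B+\rho\Upsilon).$$

*Proof.* For $t$ in a leaf $F$, put $\Delta_t=\|\mu_t-\theta_F\|$. Lemma 9.4 gives $\sum_t\Delta_t\le CB$. For a block $I$ of length $N$, let $k_I$ count its rounds that are corrupted or have $\Delta_t>\lambda_N$. Since $\rho\le\lambda_N\le13\rho$,
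$$\rho\sum_Ik_I\le\rho\Upsilon+CB.\tag{9}$$
Call $I$ *regular* if it has a predecessor $I^-$, both lie in the same leaf, and $k_{I^-}\le N/4$.

*Regular blocks.* Let $F$ be the common leaf. Apply Lemma 9.5 to $I^-$ with $\theta=\theta_F$. Write $y=y_{I^-}$ and $v=y-\bar X_S$. Then
$$\|y-\theta\|\le70\rho,\qquad\|v\|^2\le CVk_{I^-}/N^2.$$
Let $t\in I$ be clean. We have $e_t(y)\le70\rho+\Delta_t$. Since $t\notin S$, (E1) and (E2) give $|\langle Z_t,\bar X_S-\mu_t\rangle|\le14\rho^2+\rho\Delta_t$. Expanding $\|X_t-y\|^2$ therefore yields
$$\widehat e_t(y)^2\le(71\rho+\Delta_t)^2+2|\langle Z_t,v\rangle|.$$
The point $a_t$ lies in the anchor ball, so $\|a_t-\mu_t\|\le e_t(y)+\widehat e_t(y)+\rho$. Using $\sqrt x\le\rho+x^2/\rho^3$, we obtain
$$x_t\le2\Delta_t+4\langle Z_t,v\rangle^2/\rho^3.$$
By Lemma 9.2 and $V=N\rho^2$, the last term sums over $I$ to at most $C\rho k_{I^-}$. By (9), all regular blocks together contribute at most $C(B+\rho\Upsilon)$.

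*Other blocks.* Partition $I\cap[T]$ into maximal calm sub-blocks of $I$. Let $t$ be a clean round in a part $I'$. By the projection rule, $\|a_t-\mu_t\|$ is at most the sum of three terms:

- the reach $h_{I'}(t)$;
- the misses of the balls of all blocks $I''$ with $I'\subseteq I''\subseteq I$;
- the miss of the anchor ball, if there is one.

By Lemma 9.3, the anchor's misses over $I$ total at most $16\sqrt{VN}$. Each $I''$ is either $I$ or a half of a non-calm block inside $I$. So Lemma 9.8 bounds the contribution of $I$ by
$$C\ell\Big(\sqrt{VN}+\sum_{A\subseteq I\text{ a non-calm block}}\sqrt{V|A|}\Big).$$

By Lemma 9.4, the inner sums add up to at most $CB$ over all $I$. It remains to add up the terms $\sqrt{VN}$. A block that is not regular is of one of three kinds.

- It lies in no leaf, and so is non-calm.
- It is the first length-$N$ block of its leaf.
- It has $k_{I^-}>N/4$, and so $\sqrt{VN}=\rho N\le4\rho k_{I^-}$.

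Lemma 9.4 covers the first two kinds, and (9) covers the third. ∎

### 9.3. Concluding the proof of Theorem 6.1

The ball $\mathbb B(a_t,143\rho)$ has miss $x_t$ and reach at most $286\rho+x_t$. In a clean round, (E1) shows that $\mathbb B(X_t,\sqrt V)$ has miss zero and reach at most $2\sqrt V$. Hence
$$\|\widehat\mu_t-\mu_t\|\le\min\{\|b_t-\mu_t\|,286\rho\}+\min\{2\sqrt V,x_t\}.$$
Lemmas 9.6 and 9.9 give $R_T\le C(\ell B+\rho\Upsilon\log(2T))$.

If $V/P^2\le T$, then $\rho\le\sqrt2P$ and the theorem follows. Otherwise $N>T/2$. In that case $\log(2T)\le C\ell$ and $\rho\Upsilon\le\sqrt{2VT}\le\sqrt2B$, so the second term is absorbed by the first. ∎

## 10. Proofs of Corollaries of Theorem 6.1

### 10.1. Proof of Corollary 6.2

Condition (2) holds because $\|\Sigma\|_F\le\sigma\sqrt d$. Also $V\le C\sigma(d+L)$ and $P\le C\psi\sqrt{\sigma L}$. It remains to bound $B$.

If $t\ge n$ and $J(t)<n$, the means travel more than $r_n$ during the last $n$ rounds. Each increment lies in at most $n$ such windows. So at most $n+n\Phi/r_n$ rounds have $J(t)<n$. Grouping rounds by $n/2\le J(t)<n$ gives, for every power of two $n_0\le T$,
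$$B\le Tr_{n_0}+\sqrt2\sum_{n=2,4,\dots,n_0}(nr_n+n\Phi)\le C(Tr_{n_0}+n_0\Phi).$$
If $\Phi\le T\sqrt V$, take the largest such $n_0$ not exceeding $(T\sqrt V/\Phi)^{2/3}$. Otherwise use $B\le T\sqrt V$. In both cases $B\le C(\sqrt{VT}+(VT^2\Phi)^{1/3})$. ∎

### 10.2. Proof of Corollary 6.3

Take $\delta=1/(2T)$, $D=d$ and $P^2=\eta d+4\sqrt{dL}+4L$. Then (2) holds, $P\le C\psi\sqrt L$, and $d\le V\le CdL$. Hence $B\le C\sqrt L\,B_T(d)$, and Theorem 6.1 gives the claimed bound on $\mathcal E$.

The last projection ensures that $R_T\le\sum_t(\sqrt V+\|Z_t\|)$ always. Since $\operatorname{tr}\Sigma\le V$, Cauchy–Schwarz gives $\mathbb E[R_T\mathbf 1(\mathcal E^c)]\le2T\sqrt{V\delta}\le2B$. ∎

## 11. Proofs of the Propositions in Section 5

Both proofs use the following consequence of a union bound. With probability tending to one, every sum of $j$ consecutive terms among $T$ independent standard Gaussians has magnitude at most $3\sqrt{j\log T}$.

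*Proof of Proposition 5.1.* On this event the test statistic is at most $1+6\sqrt{\log T}$, which is below the threshold for large $T$. So FITNESS always averages the whole history. Its bias at $t>T/2$ is $T/(2t)\ge1/2$, which gives $R_T\ge T/4-O(\sqrt{T\log T})$.

On the other hand, $J^*(t)-1=t$ in the first half and $J^*(t)-1\ge t-T/2$ in the second. So the right side of (1) is $O(\sqrt T\log T)$. ∎

*Proof of Proposition 5.2.* Put $g=\lceil T/\Upsilon\rceil$ and $a=g^{-1/2}$. Independently over $t$, draw $U_t\sim\mathcal N(a,1)$ and $U'_t\sim\mathcal N(0,1)$. Couple them maximally when $t\bmod g\ge g/2$, and draw them independently otherwise. Present
$$X_t=U_t-\sqrt g\,\mathbf 1(g\text{ divides }t).$$
This is a $\Upsilon$-corruption of $U$.

It is also a corruption of $U'$, with $c_t=X_t-U'_t$. Let $S$ be the clean rounds in this second view. Almost surely each $t\in S$ has $t\bmod g\ge g/2$, and is clean for $U$ too. Since $a\to0$, we have $|S|\ge T/3$ with probability tending to one.

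For $t\in S$, the sum $\sum_{s<j}c_{t-s}$ consists of two centered Gaussian sums and the term $ja-i\sqrt g$. Here $i$ counts the multiples of $g$ in the window.

- If $i=0$, then $j<g$ and this term is at most $\sqrt j$.
- If $i\ge1$, then $j>g/2$ and $|i-j/g|\le1$, so its magnitude is at most $\sqrt g\le\sqrt{2j}$.

Hence, with probability tending to one, $J^*(t)=t+1$ for all $t\in S$. Guarantee (1) for $U'$ then gives $\sum_S|\widehat\mu_t|=O(\sqrt T\log T)$ with probability at least $3/4-o(1)$. The regret on $U$ is therefore at least $aT/3-O(\sqrt T\log T)$, which exceeds $\sqrt{T\Upsilon}/4$ for large $T$. ∎
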